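\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}

\title{Count-Thinned Batched Lipschitz Narrowing\\
Beats the Zooming Rate at Most Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Count-Adaptive BLiN refines every surviving cube and attains the minimax
regret exponent $(z+1)/(z+2)$ on instances of zooming dimension at most
$z$. This note asks at how many horizons one fixed reward function can
force that exponent. Suppose that a fraction $\delta\in(0,1)$ of the
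horizons, measured on the $\log\log T$ scale, may be ignored. Then the
optimal exponent on $[0,1]^d$ is exactly $F/(1+F)$, where
$F=\max_{0\le\zeta\le z}(1+\zeta)(1-\zeta/d)^\delta$. This is strictly
below the zooming exponent for every $z>0$. It is attained without knowing
$z$, with an arbitrarily slowly growing number of batches, by letting the
survivor count decide how many survivors to keep. The resulting exponent at
the ignored horizons is also optimal. As a consequence, the largest exponent
that one Lipschitz function can force at all large dyadic horizons is
$(d+1)^2/((d+1)^2+4d)$. On the unit interval this is $1/2$ rather than $2/3$.
\end{abstract}

\section{Setup and relation to earlier results}

The model is that of \cite{feng2022blin,feng2026ca}. An instance is a
function $\mu$ on $\A=[0,1]^d$ that is $1$-Lipschitz for
$\|\cdot\|=\|\cdot\|_\infty$. Playing $x$ returns $\mu(x)$ plus independent
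standard Gaussian noise. A policy $\pi$ is given the horizon $T$ and may
randomize. A batched policy sees rewards only at the ends of batches, and it
chooses the length of each batch when that batch starts. Write
\[
  \Delta_x=\mu^\star-\mu(x),\qquad
  R(T)=\sum_{t\le T}\Delta_{x_t},\qquad
  R_T(\pi,\mu)=\E[R(T)],\qquad
  S(r)=\{x:\Delta_x\le r\}.
\]
The zooming number $N_r$ is the largest number of points of $S(16r)$ at
pairwise distances at least $r$. For $z\in[0,d]$, let $\M_z$ be the class of
instances with $\sup_{0<r<1}r^zN_r<\infty$. These have zooming dimension at
most $z$, and $\M_d$ contains every instance.

Theorem~1 of \cite{feng2026ca} shows that CA-BLiN, which does not know $z$,
has regret $\widetilde{\mathcal O}(T^{(z+1)/(z+2)})$ on $\M_z$ with
$\mathcal O_d(\log\log T)$ batches. Its proof charges about $\sqrt{TK}$ for
refining $K$ survivors, which is the price of finding one good cube among
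$K$. However, if only one cube is good, then the survivor count collapses.
It needs a long range of scales to recover, because halving the edge length
multiplies it by at most $2^d$. If the count does not collapse, then many
cubes are good, and refining a random subset of them is enough. This raises
the question studied here: \emph{at what fraction of the horizons can a
single instance force a given regret exponent?}

To measure that fraction, put $w_T=\log\log T-\log\log(T-1)\sim1/(T\log T)$.
For a set $E$ of horizons, let $\overline D(E)$ and $\underline D(E)$ be the
upper and lower limits, as $N\to\infty$, of
\[
  \frac1{\log\log N}\sum_{T\in E,\ 3\le T\le N}w_T .
\]
The weights give asymptotically the same mass $\log c$ to every window
$[T,T^c]$, as is natural for statements about exponents. Define
\[
  e_\delta(\pi,\mu):=\inf\bigl\{a:\
  \overline D\{T:R_T(\pi,\mu)>T^a\}\le\delta\bigr\}.
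\]
For $\delta\in(0,1]$ and $z\in[0,d]$, let
\begin{equation}
  F_\delta(z):=\max_{0\le\zeta\le z}(1+\zeta)\Bigl(1-\frac\zeta d\Bigr)^\delta,
  \qquad
  \theta_\delta(z):=\frac{F_\delta(z)}{1+F_\delta(z)}.
  \label{eq:def-theta}
\end{equation}
The maximum is attained at $\zeta=\min\{z,(d-\delta)/(1+\delta)\}$. The
function $F_\delta$ is continuous and nondecreasing, and $F_\delta(z)/(1+z)$
is nonincreasing. Hence
\begin{equation}
  \frac12\le\theta_\delta(z)\le\frac{z+1}{z+2},
  \qquad
  \theta_\delta(z)\text{ is nondecreasing},
  \qquad
  \frac{\theta_\delta(z)}{1+z}\text{ is nonincreasing}.
  \label{eq:theta-facts}
\end{equation}
The upper bound is strict for $z>0$. We prove that $\theta_\delta(z)$ is the
minimax value of $e_\delta$ on $\M_z$. For $d=z=1$, for example, ignoring one
tenth of the horizons lowers the exponent from $2/3$ to about $0.605$, and
ignoring half of them lowers it to about $0.521$.

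The minimax bounds of \cite{feng2022blin,lyu2026} choose a new instance for
each horizon. Theorem~1.5 of \cite{ksu2019} gives a fixed instance, but it
asserts large regret only infinitely often. Theorem~\ref{thm:lower} below
uses the nested needle-in-haystack construction of \cite{ksu2019}, with the
scales tuned to make hard horizons as frequent as possible. It is known that
a large near-optimal set can help. This is the basis of the scattering
dimension \cite{han2023} and of subsampling in infinitely many-armed bandits
\cite{wang2008}, and \cite{potfer2026} improves the zooming rate when the set
of maximizers has large dimension. Those results need a hypothesis that makes
the near-optimal set large. Theorem~\ref{thm:upper} needs none and applies to
all of $\M_z$. We know of no earlier result on the density of hard horizons.

The algorithm combines the elimination step of BLiN with min-wise sampling
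\cite{broder1997}. Keeping a limited population of cubes is in the spirit of
\cite{aldous1994} and of the quotas in \cite{ksu2019}. Given a batch budget
$B$, let
\[
  H:=16\log T,\qquad
  q:=2^{5+\lceil(\log_2T)/(2B)\rceil},\qquad
  r_m:=q^{-m},\qquad s_m:=16r_m,\qquad
  n_m:=\lceil H/r_m^2\rceil .
\]
Draw independent uniform points $X_1,X_2,\ldots$ of $\A$. The \emph{rank} of
a dyadic cube $C$ is $\min\{i:X_i\in C\}$. These points are not played, and
they serve only to order the cubes. Almost surely, distinct dyadic cubes of
the same size have distinct finite ranks.

\begin{algorithm}[H]
\caption{Count-Thinned Batched Lipschitz Narrowing (CT-BLiN)}
\label{alg:ct}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, fraction $\delta\in(0,1)$, batch budget $B$.
\STATE Set $\A_0^\circ=\{\A\}$, $M_0=1$, and $t_0=0$.
\FOR{$m=1,2,\ldots$}
  \STATE Split the cubes of $\A_{m-1}^\circ$ into dyadic cubes of edge length
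  $r_m$, forming $\A_m$. Set $L_m=|\A_m|n_m$.
  \IF{$t_{m-1}+L_m>T$}
    \STATE \textbf{Cleanup:} spend all remaining rounds on any arm in a cube
    of $\A_{m-1}^\circ$, and stop.
  \ENDIF
  \STATE Play the center of each $C\in\A_m$ for $n_m$ rounds. At time
  $t_m=t_{m-1}+L_m$, compute the average rewards $\wh\mu_m(C)$ and their
  maximum $\wh\mu_m^{\max}$.
  \STATE Let $\A_m^+=\{C\in\A_m:\wh\mu_m^{\max}-\wh\mu_m(C)\le5r_m\}$ and
  $K_m=|\A_m^+|$.
  \STATE Set
  $\displaystyle z_m=\frac{\log\max\{1,16^{-d}K_m\}}{\log(1/s_m)}$ and
  $M_m=\bigl\lceil16^dHs_mT^{\theta_\delta(z_m)}\bigr\rceil$.
  \STATE \textbf{Thinning:} let $\A_m^\circ$ consist of the
  $\min\{K_m,M_m\}$ cubes of $\A_m^+$ with the smallest ranks.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $K_m\le r_m^{-d}$, we always have $z_m\in[0,d]$. The algorithm uses
neither $z$ nor the zooming constant. In CA-BLiN the survivor count sets the
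next edge length, whereas here it sets the number of cubes that are refined.

\section{Regret and batch complexity}

\begin{theorem}[Regret at most horizons]
\label{thm:upper}
Fix $\delta\in(0,1)$, let $B=B(T)=o(\log T)$ be a positive integer, and put
$\kappa=(d+2)/(2B)$. Algorithm~\ref{alg:ct} uses at most $B$ batches. For
every $z\in[0,d]$, $\mu\in\M_z$, and $\varepsilon>0$, there is a set $G$ of
horizons with $\underline D(G)\ge1-\delta$, containing infinitely many powers
of two, such that
\begin{align}
  R_T&\le T^{\theta_\delta(z)+\kappa+\varepsilon}
  &&\text{for all }T\in G,
  \label{eq:good}\\
  R_T&\le T^{1-\theta_\delta(z)/(1+z)+\kappa+\varepsilon}
  &&\text{for all sufficiently large }T.
  \label{eq:all}
\end{align}
\end{theorem}

\begin{proof}
We begin by bounding the regret in terms of the last scale at which a
near-optimal arm is still present. This gives \eqref{eq:all}. We then single
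out a family of record scales, show that it has density at least $1-\delta$,
and prove that thinning keeps a near-optimal arm down to any such scale.

Since $r_B\le T^{-1/2}$, we have $n_B>T$. Thus at most $B-1$ refinement
batches are completed before Cleanup, which proves the batch bound. We may
assume that $\mu$ is not constant. Choose $z'\in[z,d]$, with $z'>z$ unless
$z=d$, so close to $z$ that $\theta:=\theta_\delta(z')$ satisfies
\[
  \theta\le\theta_\delta(z)+\frac\varepsilon2,
  \qquad
  \frac{\theta}{1+z'}\ge\frac{\theta_\delta(z)}{1+z}-\frac\varepsilon2 .
\]
Throughout, $T$ is sufficiently large, and $c_d$ denotes a constant that
depends only on $d$ and may change from line to line. Let $V(r)$ be the volume
of $S(r)$. The Lipschitz condition at a maximizer gives $V(r)\ge r^d$ for
$r\le1$.

\paragraph{Concentration and elimination.}
Let $\cE$ be the event that $|\wh\mu_m(C)-\mu(x)|\le2r_m$ for every completed
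batch $m$, every $C\in\A_m$, and every $x\in C$. Given the points $X_i$ and
the earlier batches, the noise in $\wh\mu_m(C)$ exceeds $r_m$ in absolute
value with probability at most $2e^{-H/2}=2T^{-8}$. At most $T$ cubes are
played, so $\cE$ fails with probability at most $2T^{-7}$. We work on $\cE$
from now on.

Call a completed batch $m\ge1$ \emph{accurate} if some $C^\circ\in\A_m$
contains an arm with gap at most $r_m$. In that case
\[
  \mu^\star-3r_m\le\wh\mu_m(C^\circ)\le\wh\mu_m^{\max}\le\mu^\star+2r_m .
\]
Hence $C^\circ\in\A_m^+$, and every arm in a cube of $\A_m^+$ has gap at most
$10r_m\le s_m$. The centers of these cubes are $r_m$-separated, so
$K_m\le N_{r_m}=\mathcal O(r_m^{-z})$. Since $s_m\le s_1\to0$, it follows that
$z_m\le z'$. Also
$V(s_m)\ge\max\{s_m^d,K_mr_m^d\}=s_m^{d-z_m}$. Thus every accurate batch
satisfies
\begin{equation}
  \bigcup_{C\in\A_m^+}C\subseteq S(s_m),\qquad
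  z_m\le z',\qquad
  V(s_m)\ge s_m^{d-z_m}.
  \label{eq:accurate}
\end{equation}

\paragraph{Regret after a run of accurate batches.}
Suppose that batches $1,\ldots,k$ are accurate, where $k\ge0$, and let
$0\le m\le k$. The batch played after time $t_m$, whether it is a refinement
or Cleanup, has length at most
\[
  L_{m+1}\le M_mq^d\,\frac{2H}{r_{m+1}^2}=\frac{2Hq^{d+2}M_m}{r_m^2}.
\]
Its arms have gaps at most $16r_m$. We have $1/r_m\le\sqrt T\le T^\theta$,
because $m=0$ or $n_m\le T$. By \eqref{eq:accurate},
$M_m/r_m\le16^{d+1}HT^\theta+1/r_m$. Finally, $q^{d+2}\le64^{d+2}T^\kappa$.
The regret of this batch is therefore at most $c_dH^2T^{\theta+\kappa}$.
All arms played after time $t_k$ lie in cubes of $\A_k^\circ$, so
\begin{equation}
  R(T)\le c_dBH^2T^{\theta+\kappa}
  +Ts_k\,\one\{\text{refinement batch }k+1\text{ is completed}\}.
  \label{eq:master}
\end{equation}

\paragraph{The bound at every horizon.}
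The definitions give $K_m\le16^ds_m^{-z_m}$ and
$M_m\ge16^ds_mT^{\theta_\delta(z_m)}$. Therefore
\begin{equation}
  K_m>M_m\quad\Longrightarrow\quad
  s_m^{-(1+z_m)}>T^{\theta_\delta(z_m)}.
  \label{eq:cap}
\end{equation}
Let $k$ be the first batch with $K_k>M_k$, or the last completed refinement
batch if there is none. No cube is thinned before batch $k$. By induction, a
maximizer belongs to a cube of each of $\A_1,\ldots,\A_k$, and these batches
are accurate. If no cube is ever thinned, the indicator in \eqref{eq:master}
vanishes. Otherwise, \eqref{eq:cap}, \eqref{eq:accurate}, and
\eqref{eq:theta-facts} give $s_k<T^{-\theta/(1+z')}$. Inequality
\eqref{eq:theta-facts} also gives $\theta\le1-\theta/(1+z')$. Since
$BH^2=T^{o(1)}$ and $R(T)\le T$ off $\cE$, we obtain \eqref{eq:all}.

\paragraph{Record scales.}
Put $v(y)=-\log V(e^{-y})$ for $y\ge0$. This function is nondecreasing, and
$0\le v(y)\le dy$. As $\mu$ is not constant, $v(y_0)>0$ for some $y_0>0$.
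Call $Y\ge y_0$ a \emph{record} if
\begin{equation}
  \frac{v(Y)}{v(y)}\le\Bigl(\frac Yy\Bigr)^{1/\delta}
  \qquad\text{for all }y\in[y_0,Y].
  \label{eq:record}
\end{equation}
We count records by a version of the rising sun argument. For
$u\ge u_0:=\log y_0$, define
\[
  \Phi(u)=\log v(e^u)-\frac u\delta,\qquad
  \Psi(u)=\inf_{u_0\le t\le u}\Phi(t).
\]
Then $e^u$ is a record exactly when $\Phi(u)=\Psi(u)$. Monotonicity of $v$
gives $\Phi(t)\ge\Phi(u)-(t-u)/\delta$ for $t\ge u$. Consequently, $\Psi$ is
nonincreasing and $(1/\delta)$-Lipschitz, and it is constant on a right
neighborhood of any $u$ with $\Phi(u)>\Psi(u)$. Its derivative thus vanishes
at almost every such $u$. On the other hand,
$\Psi(U)\le\Phi(U)\le\log d+(1-1/\delta)U$. Integrating $\Psi'$ yields
\begin{equation}
  \operatorname{Leb}\{u\in[u_0,U]:e^u\text{ is a record}\}
  \ge\delta\bigl(\Psi(u_0)-\Psi(U)\bigr)
  \ge(1-\delta)U-\mathcal O(1).
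  \label{eq:many-records}
\end{equation}

Let $Y_T=(1-\theta)\log T$, and let $G$ consist of the sufficiently large $T$
for which $[Y_T-1,Y_T]$ contains a record. A large $T$ belongs to $G$ whenever
$(Y_{T-1},Y_T]$ contains a record, and $\log Y_T-\log Y_{T-1}=w_T$. Hence
\eqref{eq:many-records} gives $\underline D(G)\ge1-\delta$. The records are
unbounded and $Y_{2T}-Y_T<1$, so $G$ contains infinitely many powers of two.

\paragraph{Thinning down to a record scale.}
Fix $T\in G$ and a record $Y\in[Y_T-1,Y_T]$. Set
$r=e^{-Y}\le eT^{\theta-1}$. Let $i^\circ$ be the first index with
$X_{i^\circ}\in S(r)$. For $1\le m\le B$ with $r_m\ge r$, the variable
\[
  I_m:=\#\{i\le i^\circ:X_i\in S(s_m)\}
\]
is geometric with success probability $p_m=V(r)/V(s_m)$. Let $\cE'$ be the
event that $I_m\le\lceil H/p_m\rceil$ for all these $m$. It fails with
probability at most $Be^{-H}\le T^{-7}$.

We claim that, on $\cE\cap\cE'$, the cube containing $X_{i^\circ}$ belongs to
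$\A_m^\circ$ for every completed batch $m$ with $r_m\ge r$. Suppose that the
claim first fails at $m$. That cube is then in $\A_m$, so batch $m$ is
accurate and the cube survives elimination. It must have been removed by
thinning, which requires $K_m>M_m$. Moreover, at least $M_m+1$ survivors have
rank at most $i^\circ$. Each contains a different point $X_i\in S(s_m)$ with
$i\le i^\circ$, so $I_m>M_m$. On $\cE'$ this forces
$1/p_m>s_mT^{\theta_\delta(z_m)}$.

Write $y=\log(1/s_m)<Y$, $\zeta=z_m$, and $F=F_\delta(\zeta)$. Since
$\zeta\le z'$,
\[
  \theta_\delta(\zeta)\log T
  =F\,\bigl(1-\theta_\delta(\zeta)\bigr)\log T\ge FY_T\ge FY .
\]
Taking logarithms in \eqref{eq:cap} and in the bound on $1/p_m$, we obtain
\begin{equation}
  (1+\zeta)y>FY,
  \qquad
  v(Y)-v(y)>FY-y .
  \label{eq:two-failures}
\end{equation}
The first inequality gives $y>Y/(1+d)\ge y_0$. By \eqref{eq:accurate}, we have
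$0<v(y)\le(d-\zeta)y$, and in particular $\zeta<d$. The ratio $\tau=Y/y$ lies
in $[1,(1+\zeta)/F]$, and the second inequality gives
\begin{equation}
  \frac{v(Y)}{v(y)}>1+\frac{F\tau-1}{d-\zeta}\ge\tau^{1/\delta}.
  \label{eq:key}
\end{equation}
For the last step, the middle expression is affine in $\tau$ and
$\tau^{1/\delta}$ is convex, so it suffices to check the two endpoints. At
$\tau=1$ the inequality holds because $F\ge1$. At $\tau=(1+\zeta)/F$ it reads
$d/(d-\zeta)\ge((1+\zeta)/F)^{1/\delta}$, which follows from
\eqref{eq:def-theta}. Now \eqref{eq:key} contradicts \eqref{eq:record}, and
the claim is proved.

\paragraph{Summation.}
Let $k$ be the last completed refinement batch with $r_k\ge r$, or $k=0$ if
there is none. By the claim, batches $1,\ldots,k$ are accurate. If batch $k+1$
is completed, then $r_{k+1}<r$, and so $Ts_k<16qTr\le c_dT^{\theta+\kappa}$.
Inequality \eqref{eq:master} gives $R(T)\le c_dBH^2T^{\theta+\kappa}$ with
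probability at least $1-3T^{-7}$. Since $R(T)\le T$ always, \eqref{eq:good}
follows.
\end{proof}

\section{Lower bound and the optimal exponent}

The lower bounds hold for all policies, including fully sequential ones. We
use the following standard consequence of the chain rule for relative entropy
and Pinsker's inequality. For instances $\nu,\nu'$ and any $[0,1]$-valued
function $\xi$ of the first $n$ rounds,
\begin{equation}
  |\E_\nu\xi-\E_{\nu'}\xi|
  \le\frac12\Bigl(\E_\nu\sum_{t\le n}\bigl(\nu(x_t)-\nu'(x_t)\bigr)^2\Bigr)^{1/2}.
  \label{eq:pinsker}
\end{equation}

\begin{theorem}[One instance with many hard horizons]
\label{thm:lower}
Fix $z\in[0,d]$, $\delta\in(0,1]$, and a policy $\pi$. There is an instance
$\mu\in\M_z$ such that, for every $a<\theta_\delta(z)$, the set
$E_a=\{T:R_T(\pi,\mu)>T^a\}$ has the following property. If $\delta<1$, then
$\underline D(E_a)>\delta$. If $\delta=1$, then $\underline D(E_a)=1$ and
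$E_a$ contains all sufficiently large powers of two.
\end{theorem}

\begin{proof}
We construct a random instance whose survivor count repeatedly grows at full
speed and then collapses. Each collapse makes a window of horizons hard. After
bounding the regret at one horizon, we fix a realization and measure the
windows.

Let $\zeta<d$ attain the maximum in \eqref{eq:def-theta}, and put
$\lambda=d/(d-\zeta)$. Then $F_\delta(z)=(1+\zeta)\lambda^{-\delta}$.

\paragraph{Nested plateaus.}
Set $b_0=0$, $b_k=\lceil\lambda b_{k-1}\rceil+3$, and $\ell_k=2^{-b_k}$. Then
\begin{equation}
  \frac{\ell_{k-1}^\lambda}{16}\le\ell_k\le\frac{\ell_{k-1}^\lambda}{8},
  \qquad
  J_k:=\Bigl(\frac{\ell_{k-1}}{4\ell_k}\Bigr)^d
  \ge\max\{2,\,4^{-d}\ell_k^{-\zeta}\}.
  \label{eq:scales}
\end{equation}
Start from $Q_0=\A$. Divide the cube $Q_{k-1}$, of edge length $\ell_{k-1}$,
into $J_k$ open cells of edge length $4\ell_k$. Choose one cell $P_k$
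uniformly at random, and let $Q_k$ be the concentric closed cube of edge
length $\ell_k$. Define
\[
  \mu^{(k)}(x)=\sum_{j=1}^k\bigl(\ell_j-\operatorname{dist}(x,Q_j)\bigr)_+,
  \qquad
  \mu=\lim_{k\to\infty}\mu^{(k)} .
\]
The $k$th summand is supported inside $P_k$, where $\mu^{(k-1)}$ is constant.
Hence every $\mu^{(k)}$ is $1$-Lipschitz, and so is $\mu$. Moreover,
$\mu^\star=\sum_{j\ge1}\ell_j$, and
\begin{equation}
  0\le\mu-\mu^{(k-1)}\le2\ell_k\one_{P_k},
  \qquad
  \Delta_x\ge\ell_k\quad(x\notin P_k).
  \label{eq:plateau}
\end{equation}
If $k\ge2$ and $\ell_k\le16r<\ell_{k-1}$, then $S(16r)\subseteq P_{k-1}$ and
$\ell_{k-1}^\lambda\le256r$. Therefore
\[
  N_r\le(5\ell_{k-1}/r)^d\le5^d(256r)^{d-\zeta}r^{-d}=\mathcal O(r^{-\zeta}),
\]
and every realization belongs to $\M_\zeta\subseteq\M_z$.

\paragraph{Regret at one horizon.}
Let
\[
  \psi(T):=\max_{k\ge1}\min\{T\ell_k,\ \ell_k^{-(1+\zeta)}\}.
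\]
Using the last $k$ with $\ell_k\ge T^{-1/2}$ and \eqref{eq:scales}, we see
that $\psi(T)\ge(\sqrt T/16)^{1/\lambda}$ for large $T$. Now let $k$ attain
the maximum, and set
\[
  n=\Bigl\lfloor\frac{\psi(T)}{\ell_k\log^4T}\Bigr\rfloor\le T,
  \qquad
  k'=\min\{j\ge k:J_k\cdots J_j\ge\log^2T\}.
\]
Since $n\le\ell_k^{-2-\zeta}/\log^4T$, we have
$\ell_k\sqrt{n/J_k}\le2^d/\log^2T$. If $\zeta>0$, then
$\ell_k^{-(1+\zeta)}\ge\psi(T)$ makes $J_k$ at least a positive power of $T$,
so $k'=k$ for large $T$. If $\zeta=0$, then $\ell_j=8^{-j}$ and
$2^{k'-k}<\log^2T$. In both cases $\ell_{k'}\ge\ell_k/\log^6T$.

Let $Z(P)$ count the first $n$ plays that fall in a set $P$. Condition on
$P_1,\ldots,P_{k-1}$, and write $\E_0$ for expectation when $\pi$ is run with
horizon $T$ on $\mu^{(k-1)}$. By \eqref{eq:pinsker} and \eqref{eq:plateau},
\[
  \frac{\E_\mu Z(P_{k'})}n
  \le\frac{\E_0Z(P_{k'})}n+\ell_k\sqrt{\E_0Z(P_k)} .
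\]
The cell $P_k$ is uniform among $J_k$ disjoint sets, and $P_{k'}$ is uniform
among $J_k\cdots J_{k'}$ disjoint sets. By Jensen's inequality, the average of
the right-hand side over the random cells is at most
\[
  (J_k\cdots J_{k'})^{-1}+\ell_k\sqrt{n/J_k}\le\frac{1+2^d}{\log^2T}.
\]
Markov's inequality shows that $\E_\mu Z(P_{k'})\le n/2$, except with
probability $\mathcal O(1/\log^2T)$ over the choice of $\mu$. Outside this
exceptional event, \eqref{eq:plateau} gives
\begin{equation}
  R_T(\pi,\mu)\ge\frac{n\ell_{k'}}2\ge\frac{\psi(T)}{4\log^{10}T}.
  \label{eq:one-horizon}
\end{equation}

\paragraph{Choice of the instance.}
Let $W$ be the random set of horizons at which the regret bound
\eqref{eq:one-horizon} fails. Both $\sum_Tw_T/\log^2T$ and $\sum_j1/j^2$
converge. Hence, almost surely, $\sum_{T\in W}w_T<\infty$ and $W$ contains
only finitely many powers of two. Fix a realization $\mu$ with these two
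properties.

\paragraph{Density of the hard windows.}
If $\zeta=0$, then $\theta_\delta(z)=1/2$ and $\psi(T)\ge\sqrt T/16$. Thus
$E_a$ contains all large $T\notin W$, and the theorem follows.

Suppose that $\zeta>0$, and choose $a'$ with
$\max\{a,0\}<a'<\theta_\delta(z)$. With $y_k=\log(1/\ell_k)$, we have
$\psi(T)\ge T^{a'}$ whenever
\[
  \frac{y_k}{1-a'}\le\log T\le\frac{(1+\zeta)y_k}{a'} .
\]
Every large $T\notin W$ in one of these windows belongs to $E_a$. In the
coordinate $\log\log T$, all windows have the same length
\[
  \log\frac{(1+\zeta)(1-a')}{a'}>\log\frac{1+\zeta}{F_\delta(z)}=\delta\log\lambda .
\]
Their consecutive left endpoints differ by
$\log(y_{k+1}/y_k)\to\log\lambda>0$. Their union therefore has lower density
greater than $\delta$ if $\delta<1$, and it contains all large $T$ if
$\delta=1$. Removing $W$ changes no density and removes only finitely many
powers of two.
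\end{proof}

\begin{corollary}[Optimal exponents]
\label{cor:main}
Let $z\in[0,d]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item We have
\[
  \min_\pi\sup_{\mu\in\M_z}e_\delta(\pi,\mu)=\theta_\delta(z).
\]
CT-BLiN attains the minimum for all $z$ at once whenever $B\to\infty$ and
$B=o(\log T)$, for instance with $B=\lceil\log\log T\rceil$.
\item If $z>0$, then CT-BLiN with a constant number of batches, depending only
on $(d,z,\delta)$, satisfies $\sup_{\mu\in\M_z}e_\delta<(z+1)/(z+2)$.
\item We have
\[
  \inf_\pi\sup_{\mu\in\M_z}\liminf_{j\to\infty}
  \frac{\log R_{2^j}(\pi,\mu)}{\log2^j}=\theta_1(z).
\]
For $z\ge(d-1)/2$, and in particular for the class of all Lipschitz
functions, this value is $(d+1)^2/((d+1)^2+4d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For part~2,
choose $B$ with $\kappa<(z+1)/(z+2)-\theta_\delta(z)$. For part~3, use
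Theorem~\ref{thm:lower} with $\delta=1$ and Theorem~\ref{thm:upper} with
$\delta\uparrow1$. If $z\ge(d-1)/2$, the maximum defining $F_1(z)$ is attained
at $\zeta=(d-1)/2$ and equals $(d+1)^2/(4d)$.
\end{proof}

Part~2 is consistent with the $\Omega(\log\log T)$ batch lower bound of
\cite{feng2022blin}, whose instance depends on $T$. In part~3, the horizons
cannot be allowed to range over all integers, because a policy can use the
digits of $T$ as a guess. Indeed, for $d=1$, playing the single arm
$2^{-j}T-1$ when $2^j\le T<2^{j+1}$ has regret at most $2$ at some horizon in
each such range. For a policy that is not given $T$, the regret is
nondecreasing in $T$, and the lower bound in part~3 holds at every large
horizon.

\section{Regret at the exceptional horizons}

For $z>0$, the exponent in \eqref{eq:all} exceeds $(z+1)/(z+2)$. The next
theorem shows that this price is unavoidable, even for a policy that is only
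required to do well infinitely often. A single step of its proof is the change
of measure used for adaptation lower bounds in
\cite{locatelli2018,hadiji2019}. We iterate that step to obtain one fixed
instance.

\begin{theorem}[Price of the exceptional horizons]
\label{thm:price}
Let $0<z\le d$ and $0<a\le(z+1)/(z+2)$. Suppose that, for every
$\mu\in\M_z$, the policy $\pi$ satisfies $R_T(\pi,\mu)\le T^a$ for infinitely
many $T$. Then, for every $b<1-a/(1+z)$, some $\mu\in\M_z$ satisfies
$R_T(\pi,\mu)>T^b$ for infinitely many $T$.
\end{theorem}

\begin{proof}
At a horizon where $\pi$ has small regret, it leaves some nearly optimal ball
unexplored. We plant a higher peak in that ball, repeat, and check that the
limit stays in $\M_z$.

Since $a/(1+z)\le1/(z+2)<1/2$, we can choose $\zeta\in(0,z)$ and $\gamma$ with
\[
  \frac a{1+\zeta}<\gamma<\min\Bigl\{\frac12,\,1-b\Bigr\}.
\]

\paragraph{Peaks.}
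Put $p=d/(d-\zeta)>1$, $\Lambda=3p$, and
$g_{c,h}(x)=h\bigl(\|x-c\|/(\Lambda h)\bigr)^p$. The function
$\min\{g_{c,h},3h\}$ is $1$-Lipschitz and equals $3h$ when
$\|x-c\|\ge3\Lambda h$. Say that an instance $\nu$ has an \emph{$h$-peak at
$c$} if the ball of radius $\Lambda h$ about $c$ lies in $\A$ and
\[
  \min\{\nu^\star-\nu,\,h\}=\min\{g_{c,h},\,h\}.
\]
In that case $h<1$, and for $s<h$ the $s$-optimal set of $\nu$ is the ball
about $c$ of radius
\begin{equation}
  \Lambda h(s/h)^{1/p}\le\Lambda s^{1/p}.
  \label{eq:peak-radius}
\end{equation}
As $d(1-1/p)=\zeta$, it follows that $\nu\in\M_\zeta$. Let $c_0$ be the center
of $\A$, and set $h_0=1/(2\Lambda)$, $T_0=1$, and
$\nu_0=-\min\{g_{c_0,h_0},h_0\}$.

\paragraph{Planting the next peak.}
Suppose that $\nu_j$ has an $h_j$-peak at $c_j$. Take a large $T$ with
$R_T(\pi,\nu_j)\le T^a$, and set $h=T^{-\gamma}$. The asymptotic notation in
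this paragraph refers to $T\to\infty$ with $j$ fixed. The shell
$\{h\le\nu_j^\star-\nu_j\le2h\}$ contains a cube of edge length
$\Omega(h^{1/p})$. It therefore contains $\Omega(h^{-\zeta})$ disjoint closed
balls of radius $3\Lambda h$. Each play in the shell costs at least $h$. So
for one of these balls, say $P$ with center $c$, the number $Z$ of plays in
$P$ satisfies
\[
  h^2\,\E_{\nu_j}Z=\mathcal O(T^ah^{1+\zeta})=o(1).
\]
Since $\gamma<1/2$, we also have $\E_{\nu_j}Z=o(T)$. Define $\nu_{j+1}=\nu_j$
outside $P$, and
\[
  \nu_{j+1}=\max\bigl\{\nu_j,\ \nu_j^\star+h-\min\{g_{c,h},3h\}\bigr\}
  \qquad\text{on }P.
\]
The two definitions agree on the boundary of $P$. Hence $\nu_{j+1}$ is
$1$-Lipschitz. It has an $h$-peak at $c$, and
$0\le\nu_{j+1}-\nu_j\le3h\one_P$. By \eqref{eq:pinsker},
$\E_{\nu_{j+1}}Z=o(T)$. Every arm outside $P$ now has gap at least $h$. We can
therefore choose $T_{j+1}=T>T_j$, $h_{j+1}=h$, and $c_{j+1}=c$ so that
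\begin{equation}
  R_{T_{j+1}}(\pi,\nu_{j+1})\ge\tfrac12T_{j+1}^{1-\gamma},
  \qquad
  h_{j+1}\le\min\{h_j/12,\ T_j^{-2}\}.
  \label{eq:planted}
\end{equation}

\paragraph{The limiting instance.}
The limit $\mu=\lim_j\nu_j$ is $1$-Lipschitz, and
$0\le\mu-\nu_j\le4h_{j+1}$. The gaps under $\mu$ and $\nu_j$ differ by at most
$4h_{j+1}$, so \eqref{eq:pinsker} gives
\[
  |R_{T_j}(\pi,\mu)-R_{T_j}(\pi,\nu_j)|
  \le\bigl(4T_j+2T_j^{3/2}\bigr)h_{j+1}\to0 .
\]
By \eqref{eq:planted}, $R_{T_j}(\pi,\mu)>T_j^b$ for all large $j$.

It remains to bound the zooming numbers of $\mu$. Let $h_{j+1}\le32r<h_j$ and
$x\in S(16r)$. Then $\nu_j^\star-\nu_j(x)\le16r+4h_{j+1}$, which is less than
$h_j$ and at most $144r$. By \eqref{eq:peak-radius},
$\|x-c_j\|\le\Lambda(144r)^{1/p}$. Thus $N_r=\mathcal O(r^{-\zeta})$ with a
constant independent of $j$, and $\mu\in\M_z$.
\end{proof}

Let $z>0$ and $\delta\in(0,1)$. Applying Theorem~\ref{thm:price} with
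$a\downarrow\theta_\delta(z)$ shows that no policy attaining the minimum in
Corollary~\ref{cor:main}(1) can improve the exponent
$1-\theta_\delta(z)/(1+z)$ in \eqref{eq:all}. With $B\to\infty$, CT-BLiN
therefore has the optimal exponent at most horizons and, subject to that, the
optimal exponent at the remaining ones.

The theorem also separates CT-BLiN from the earlier algorithms. Consider any
policy with regret at most $T^{(z+1)/(z+2)+o(1)}$ on every instance in $\M_z$,
such as CA-BLiN. If $0<a<(z+1)/(z+2)$, then $1-a/(1+z)>(z+1)/(z+2)$, so the
hypothesis of Theorem~\ref{thm:price} must fail. Hence some fixed instance in
$\M_z$ gives that policy regret greater than $T^a$ at \emph{every} large
horizon. Its worst-case value of $e_\delta$ is thus $(z+1)/(z+2)$, strictly
above the value $\theta_\delta(z)$ achieved by CT-BLiN.

\end{document}
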